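# Limits of Resource-Aware Synthesis on Trees in Probabilistic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cîrstea proposed extending her resource-aware automata to probabilistic environments. We show that on trees this extension is not effective, if a strategy sees only the branch on which it moves and the resources needed are given by the value of the whole run. With unbounded resources and no acceptance condition, no algorithm separates two kinds of automata: those where $c$ initial resources can be made to suffice with probability at least $1-3^{-c-1}$, for every $c$, and those where every finite amount runs out almost surely. With resources bounded by 59, some automaton has optimal strategies but no computable one. With a budget of 20 and no resource gains, it is undecidable whether the optimal probability exceeds $1/4$.

## 1 Introduction

This paper examines how far optimal synthesis for the *resource-aware automata* of Cîrstea [1] can be extended. In these automata, transitions consume resources and states supply them. Runs are trees, which model systems that create and terminate processes. The *value* of a run is the least initial amount with which it can be executed. For Büchi automata with bounded resources, [1] computes the least value of an accepting run, called the *extent*, and a finite-memory strategy that attains it. It closes by proposing to synthesise components for a *probabilistic* environment, with a guaranteed likelihood that their resources suffice.

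We study this problem with the notions of value and strategy used in [1]. Thus $c$ resources suffice for a run when its value is at most $c$. A strategy chooses a transition on the basis of the play so far, that is, of the current branch. Processes therefore draw on a common initial budget without observing each other. In this setting the optimal likelihood cannot be approximated when resources are unbounded. Even when they are bounded by a constant, it cannot be compared with a threshold, and optimal strategies need not be computable. Both the choices and the random events are local, so the only interaction between processes is that their demands add up.

The picture on words is different. A bound on resources then gives a finite Markov decision process (MDP); Haase and Kiefer [2] study the complexity of the case without gains. For unbounded resources, Mayr, Schewe, Totzke and Wojtczak [3] placed the almost-sure and limit-sure problems for energy-parity MDPs in $\mathrm{NP}\cap\mathrm{coNP}$. Exact thresholds are Positivity-hard [4], but Dantam and Mayr [5] showed that values can be approximated and that finite memory gives $\varepsilon$-optimal strategies, even in stochastic games. Branching alone is also manageable: optimal extinction probabilities of branching MDPs can be compared with a threshold in PSPACE [6] and approximated in polynomial time [7].

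The closest negative results concern more expressive models. Etessami and Yannakakis [6] proved inapproximability for recursive MDPs with several exits. Przybyłko and Skrzypczak [8] proved undecidability for stochastic branching games whose winning condition is an arbitrary regular tree language. In both cases the model can hold the hidden state of an arbitrary probabilistic automaton. Here the objective is fixed, and the only hidden quantity is a number, changed by addition and truncated subtraction. Our main technical step shows that these operations can apply any sufficiently small affine map to a vector stored in the distribution of that number.

We use several known ideas. Storing signed data as a perturbation of a fixed distribution goes back to Turakainen [9]. Bell [10] evaluated polynomials with commuting stochastic matrices, and testing a Post correspondence by a squared difference is standard for probabilistic automata [11]. Ye and Lim [12] showed that every complex square matrix is a product of Toeplitz matrices; we prove a simple bounded variant. Finally, we observe that the equation for the value of a run is that of the *parking process*, whose discontinuous phase transition on the binary tree was located by Aldous, Contat, Curien and Hénard [13].

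After preliminaries (Section 2) and the definition of the model (Section 3), we make three contributions:

1. undecidability of the threshold problem with a budget of 20 and no resource gains (Section 4),
2. the simulation of affine maps, and an automaton with resource bound 59 whose optimal strategies are all non-computable (Section 5),
3. for unbounded resources, inapproximability of the optimal likelihood, and the absence of any computable bound on the initial resources needed to reach a given likelihood (Section 6).

None of these requires an acceptance condition. Section 7 discusses what remains open.

## 2 Preliminaries

**Resources.** As in [1], values lie in the tropical semiring $\mathbb N^\infty=\mathbb N\cup\{\infty\}$ or in its bounded variant $\mathbb N_B^\infty=\{0,\dots,B,\infty\}$, where a sum exceeding $B$ equals $\infty$. For $r\in\mathbb N$ we put $x\ominus r=\max(x-r,0)$, so that $\infty\ominus r=\infty$.

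**Measures.** We identify a signed measure $\mu$ on $\mathbb N$ with the series $\sum_k\mu(k)t^k$, and write $[t^k]$ for coefficient extraction. Any mass at $\infty$ is given separately. The *mass* of $\mu$ is the sum of its values, and its *norm* is the sum of their absolute values.

A distribution $f$ on $\mathbb N$ and an offset $\rho$ define a *kernel* $K_{f,\rho}$. It sends the law of $X$ to the law of $(X+\xi)\ominus\rho$, where $\xi$ is independent of $X$ and has law $f$. We extend it linearly to signed measures, whose norm it does not increase. It multiplies by $f$, sends everything below $\rho$ to $0$, sends everything above $B$ to $\infty$ in the bounded case, and lowers the rest by $\rho$. In particular:

> (E) A summand of $f\mu$ with mass zero is erased if it is supported below $\rho$ or, in the bounded case, above $B$.

**Machines.** Halting is undecidable for two-counter machines started with empty counters [14]. A *queue machine* has finite control and a non-empty initial queue. Each step removes the first letter and appends a non-empty word. Queue machines simulate nondeterministic Turing machines in the usual way: the queue holds the tape as a ring, which rotates past the control and never shrinks. Infinite computations of the two machines then correspond computably.

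A $\Pi^0_1$ *class* is the set of infinite branches of a decidable binary tree. Some non-empty $\Pi^0_1$ class has no computable member (see [15]).

## 3 Resource-Aware Automata with Chance

Our model is obtained from the games of [1] by letting chance take the place of player $\forall$.

**Definition 3.1.** An *automaton* $\mathcal A$ has a finite set $Q$ of states, an initial state, an offset map $r:Q\to\mathbb N$ and a set of accepting states. Each state $q$ has a finite non-empty set of transitions $q\xrightarrow{w}(q_1,\dots,q_k)$, with weight $w\in\mathbb N$ and arity $k\ge0$. It is either a *controlled* state or a *chance* state. The transitions of a chance state carry positive rational probabilities summing to 1.

Unless specified, weights and offsets are 0 and states are accepting. A state with one transition may be of either kind. We call $\mathcal A$ a *safety automaton* if all its states are accepting. Over $\mathbb N_B^\infty$, a weight above $B$ abbreviates a chain of transitions with smaller weights.

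A *run* is a tree obtained from the initial state by choosing a transition at each node. It is *accepting* if each infinite branch visits accepting states infinitely often. Following [1], $\mathsf{val}$ is the numerically least solution of

$$\mathsf{val}(\omega)=\big(w+\mathsf{val}(\omega_1)+\dots+\mathsf{val}(\omega_k)\big)\ominus r(q),$$

where $\omega$ starts with a transition of weight $w$ from $q$ and has immediate subtrees $\omega_1,\dots,\omega_k$. Iterating this equation from $\mathsf{val}_0=0$ gives an increasing sequence $\mathsf{val}_n$ with supremum $\mathsf{val}$.

**Definition 3.2.** A *play* is a finite path from the initial state, recording the transition and the child taken at each step. A *strategy* $\sigma$ assigns a transition to each play ending in a controlled state. Resolving the chance nodes independently then yields a random run $\omega$. The *likelihoods* for initial resources $c$ are

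$$L^\sigma(c)=\Pr\nolimits^\sigma\big(\omega\text{ is accepting and }\mathsf{val}(\omega)\le c\big),\qquad L(c)=\sup_\sigma L^\sigma(c).$$

We call $\sigma$ *optimal for* $c$ if $L^\sigma(c)=L(c)$.

**Example 3.3.** Let the initial state create two processes, each of which pays 0 or 1 with equal probability and terminates. Then $L(1)=3/4$. Assigning the unit to one process in advance would give only $1/2$. The value of a run does not require such an advance assignment.

For safety automata, the case of likelihood 1 is covered by the games of [1].

**Proposition 3.4.** *For safety automata over $\mathbb N^\infty$ or $\mathbb N_B^\infty$:*

1. *an optimal strategy exists for each $c$;*
2. *the problem whether $L(c)\ge\theta$, for rational $\theta$, is in $\Pi^0_1$;*
3. *$L(c)=1$ iff the initial state has extent at most $c$ in the game where $\forall$ replaces chance.*

*Proof.* Put $L_n^\sigma=\Pr^\sigma(\mathsf{val}_n\le c)$. This rational depends on finitely many choices of $\sigma$, and decreases to $L^\sigma(c)$. Let $\ell=\inf_n\max_\sigma L_n^\sigma$, so that $L(c)\le\ell$. The sets $\{\sigma\mid L_n^\sigma\ge\ell\}$ are non-empty, closed and nested in the compact space of strategies. A strategy in their intersection attains $\ell$. This proves (1), and (2) follows because the maxima are computable.

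By induction, the $n$th Kleene approximant of the extent is the least value, over strategies, of the largest $\mathsf{val}_n$ that has positive probability. It is at most $c$ iff $\max_\sigma L_n^\sigma=1$. This gives (3). ∎

Our constructions draw random costs from prescribed distributions. Call a distribution with rational values *simple* if it has finite support, or if it is a distribution on $\mathbb N$ satisfying, for all large $k$,

$$f(k)=c\lambda^k+\sum_i c_i(k)\lambda_i^k.$$

Here the sum is finite, all data are rational, $c>0$, $0<\lambda_i<\lambda<1$, and each $c_i$ is periodic. Mass at $\infty$ is allowed only over $\mathbb N_B^\infty$.

**Lemma 3.5.** *For each simple $f$ one can construct a* sampler*: an automaton with only chance states and no offsets, whose run is almost surely finite and has a value with law $f$.*

*Proof.* Point masses can be sampled, with $\infty$ obtained by paying $B+1$. Loops give geometric laws on arithmetic progressions. Samplers are closed under rational mixtures and independent sums. For $f$ as displayed, take a rational $C\ge\max_{i,k}|c_i(k)|$ and a large $k_0$. With $k=k_0+j$,

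$$f(k)=\Big(c\lambda^{k_0}-C\sum_i\lambda_i^{k_0}\Big)\lambda^j+\sum_i(c_i(k)+C)\lambda_i^k+C\sum_i\lambda_i^{k_0}(\lambda^j-\lambda_i^j).$$

All terms are non-negative. The first two groups are combinations of geometric laws on progressions. The series of $\lambda^j-\lambda_i^j$ is $(\lambda-\lambda_i)t/((1-\lambda t)(1-\lambda_it))$, which is a multiple of the law of a shifted sum of two geometric variables. ∎

**Definition 3.6.** Take a finite directed graph with an initial vertex and no dead ends. Give each edge $e$ simple distributions $f_e,g_e$ and an offset $\rho_e$. The associated *spine automaton* has the vertices as controlled states, at which the strategy selects an outgoing edge $e$. A fair coin then leads to one of two states:

- the sampler for $g_e$;
- a state with offset $\rho_e$, whose only transition is binary and leads to the target of $e$ and to the sampler for $f_e$.

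Runs of a spine automaton are almost surely finite. The strategy never sees a sampled cost, and moves again only if the coin said to continue. Its behaviour is therefore described by one infinite path $\pi$ in the graph, and every such path arises. Write $\mu_\pi$ for the law of the value when $\pi$ is followed from its first vertex, and $K_e$ for $K_{f_e,\rho_e}$. Then

$$\mu_{e\pi}=\tfrac12g_e+\tfrac12K_e\mu_\pi.\tag{1}$$

## 4 Automata without Offsetting

Without offsets, the value of a run is its total cost and $K_e$ is multiplication by $f_e$. Products of the $f_e$ record how often each kind of edge has been used, and this is enough to simulate counters.

We first turn a two-counter machine $\mathcal M$ into a graph. Its edges act on two integers $x,y$ by increments, decrements and *tests* $x=0$ or $y=0$. Counter values $(a,b)$ are represented by $x=2^a3^b$ and $y=0$, so the graph starts by incrementing $x$. Let $\mathrm{move}(i,j)$ be the following routine:

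1. Any number of times, subtract $i$ from $x$ and add $j$ to $y$. Then test $x=0$.
2. Any number of times, subtract 1 from $y$ and add 1 to $x$. Then test $y=0$.

From $x\ge0$ and $y\ge0$, both tests can be passed iff $i$ divides $x$. The result is then $(y+jx/i,\,0)$.

For the counter belonging to $p\in\{2,3\}$, an increment is $\mathrm{move}(1,p)$ and a successful decrement is $\mathrm{move}(p,1)$. The zero branch chooses $0<s<p$, transfers $s$ from $x$ to $y$, and performs $\mathrm{move}(p,p)$. Its tests can be passed iff initially $x\equiv s\pmod p$, in which case $x$ is restored. A *halting edge* leads from the halting instruction to a sink with an idle loop. Thus $\mathcal M$ halts iff some path takes the halting edge and passes all its tests.

Now write $x=n_1-n_3$ and $y=n_2-n_3$. Each update of $x$ or $y$ is one or two increments of the $n_i$. After subdividing edges, each edge has a *type*: $i\in\{1,2,3\}$ if it increments $n_i$, and $0$ otherwise. Let $P_e(n)$ be $-x^2$ or $-y^2$ on the corresponding tests, $1$ on the halting edge, and $0$ elsewhere. For a path $\pi=e_1e_2\cdots$ from the initial vertex, let $n^{(k)}$ be the counts after $k$ edges, and put

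$$\mathrm{pay}(\pi)=\sum_{k\ge0}4^{-k}P_{e_{k+1}}(n^{(k)}).$$

A failed test outweighs a later halting edge. Hence

$$\mathcal M\text{ halts}\iff\mathrm{pay}(\pi)>0\text{ for some }\pi.\tag{2}$$

**Lemma 4.1.** *Let $u_0=(1+t+\dots+t^{20})/84$, and let $h$ be a series with rational coefficients and $h(0)\ne0$. From $\mathcal M$ one can construct a rational $\kappa>0$ and a spine automaton over $\mathbb N^\infty$, without offsets and with finitely supported $f_e,g_e$, such that for every path $\pi$ from the initial vertex*

$$[t^{20}]\,h\cdot(\mu_\pi-u_0)=\kappa\,\mathrm{pay}(\pi).$$

*Moreover, $\mu_\pi$ has mean $161/4$ and $\mu_\pi(0)\ge1/336$.*

*Proof.* Put $(d_0,d_1,d_2,d_3)=(21,7,8,10)$, and let $f_e=(1+t^{d_i})/2$ for edges of type $i$. Modulo $t^{21}$, the product of the first $k$ factors along $\pi$ is $2^{-k}F_{n^{(k)}}$, where

$$F_n=(1+t^7)^{n_1}(1+t^8)^{n_2}(1+t^{10})^{n_3}.$$

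The sums of at most two of $7,8,10$, with repetition, are the ten distinct numbers $0,7,8,10,14,15,16,17,18,20$. Sums of three are at least 21. The coefficients of $F_n$ up to degree 20 therefore include $1$, $n_i$, $\binom{n_i}2$ and $n_in_j$ for $i\ne j$. Each $P_e$ has degree at most two, so there is a rational polynomial $c_e$ with $P_e(n)=[t^{20}]\,c_eF_n$.

Let $b_e$ be $\kappa c_e/h$ truncated at degree 20, with $\kappa$ so small that all its coefficients have absolute value at most $1/168$. Define $g_e$ on $\{0,\dots,20\}$ by

$$g_e\equiv2u_0-f_eu_0+2b_e\pmod{t^{21}}.$$

These values lie in $[0,3/84]$, and $g_e(0)\ge1/168$. They contribute at most $3/4$ to the mass and at most $15/2$ to the mean. The mean of $f_e$ is at most $21/2$. We can therefore put the remaining mass on two consecutive integers above 20 so that the means of $f_e$ and $g_e$ sum to $161/4$.

By (1), $\mu_{e\pi}-u_0\equiv b_e+\frac12f_e(\mu_\pi-u_0)$. Iterating gives

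$$\mu_\pi-u_0\equiv\sum_{k\ge0}4^{-k}F_{n^{(k)}}\,b_{e_{k+1}}\pmod{t^{21}},$$

which proves the identity. The means $m_\pi$ are bounded, since each round samples one bounded cost and the number of rounds is geometric. They satisfy $m_{e\pi}-161/4=\frac12(m_\pi-161/4)$, so they all equal $161/4$. Finally, $\mu_{e\pi}(0)\ge g_e(0)/2$. ∎

**Theorem 4.2.** *It is undecidable whether $L(20)>1/4$ for safety automata without offsets whose runs are almost surely finite. This holds over $\mathbb N^\infty$ and over $\mathbb N^\infty_{20}$.*

*Proof.* Take $h=1/(1-t)$ in Lemma 4.1. Following $\pi$ gives likelihood $\frac14+\kappa\,\mathrm{pay}(\pi)$, so (2) applies. Without offsets, the event $\mathsf{val}\le20$ is the same in both semirings. ∎

## 5 Optimal Strategies in Automata with Offsetting

### 5.1 Simulating Affine Maps

Offsets allow parts of a measure to be erased, and this makes kernels non-commutative. We store each coordinate of a vector in its own block of three adjacent values. Blocks have mass zero and are never cut in the middle, so (E) removes unwanted coordinates exactly.

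Fix $n\ge2$ and one of the following settings.

- **Bounded.** The semiring is $\mathbb N^\infty_{6n-1}$, with $\tau=1$ and $z=t^3$. The distribution $u$ has $u(\infty)=\frac12$ and finite part $\frac14+\frac1{12n}(1+t+\dots+t^{3n-1})$.
- **Unbounded.** The semiring is $\mathbb N^\infty$, with $\tau=10$ and $z=(t/20)^3$. The distribution $u=8/(9-t)$ is geometric.

Put $\beta=(1-t)(1-t/\tau)$. We identify a vector or bounded sequence $E=(E_0,E_1,\dots)$ with $\sum_jE_jz^j$, and encode it by the signed measure $s_E=\beta E$. The *block* $\beta z^j$ has mass zero and support $\{3j,3j+1,3j+2\}$.

Let $\eta=1/(96n)$ in the bounded setting and $\eta=9^{-3n}$ in the unbounded one. Call $K=K_{f,\rho}$ *admissible* if $f$ is simple and $2u+2s_b-Ku$ is a simple distribution for every rational $b\in[-\eta,\eta]^n$. This measure always has mass 1.

A *Toeplitz matrix* has entries $T_{ij}=T_{i-j}$ depending only on $i-j$. Indices start at 0.

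**Lemma 5.1.** *There is a rational $\varepsilon>0$, depending only on $n$ and the setting, with the following property. For each $n\times n$ Toeplitz matrix $T$ with rational entries in $[-1,1]$, one can compute admissible kernels whose composite sends $s_v$ to $\varepsilon s_{Tv}$ for all $v\in\mathbb R^n$. One kernel is used in the bounded setting, and two in the unbounded one.*

*Proof. Bounded setting.* Take $\rho=3n$, $\varepsilon=1/(40n)$ and $f=\gamma f_0+\varepsilon a$, where

$$f_0=1+t+\dots+t^{6n-1},\qquad a=\sum_{|k|<n}T_kz^{n+k},$$

and $\gamma$ makes the mass 1. The mass of $\varepsilon a$ is at most $1/20$ in absolute value, which gives $0\le f(k)\le1/(4n)$ for all $k$.

We have $f_0s_v=(1-t)v-t^{6n}(1-t)v$. Both summands have mass zero. The first lies below $\rho$ and the second above $B=6n-1$, so both are erased. In $as_v$, the blocks with $j<n$ or $j\ge2n$ are erased as well. For $0\le i<n$, block $n+i$ has coefficient $(Tv)_i$ and is lowered to block $i$. Hence $Ks_v=\varepsilon s_{Tv}$.

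The measure $Ku$ is supported on $\{0,\dots,3n-1,\infty\}$. As $u$ has finite mass $\frac12$, we have $Ku(0)\le\frac12$ and $Ku(k)\le1/(8n)$ for $0<k<3n$. Thus $2u-Ku$ is at least $1/(24n)$ on $\{0,\dots,3n-1\}$, and non-negative at $\infty$. Since $|2s_b|\le4\eta$ pointwise, $K$ is admissible.

*Unbounded setting.* Take $\rho=9n$ and $f_0=(1-z^{2n})/(1-t/10)$. The $k$th coefficient of $f_0$ lies between $\frac12 10^{-k}$ and $10^{-k}$, and its mass lies in $[1,10/9]$.

Let $a=\sum_ja_jz^j$ have ultimately periodic rational coefficients in $[-1,1]$, and put $f=\gamma f_0+a/10$, with $\gamma$ making the mass 1. The coefficient of $t^k$ in $a$ is at most $20^{-k}$ in absolute value. So $\gamma\in[0.7,1.2]$ and $0<f(k)\le2\cdot10^{-k}$, and $f$ is simple.

Suppose that $(1-z^{2n})E$ is a polynomial in $z$ of degree less than $3n$. Then $f_0s_E=(1-t)(1-z^{2n})E$ has mass zero and lies below $\rho$, so it is erased. The first $3n$ blocks of $as_E$ are erased too. Therefore

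$$Ks_E=\tfrac1{10}\,20^{-9n}\,s_{E'},\qquad E'_j=[z^{j+3n}]\,aE.$$

We apply this twice.

1. Start with $E=v$. Let $a$ have period $2n$, with $a_j=T_k$ if $j\equiv k\pmod{2n}$ and $|k|<n$, and $a_j=0$ if $j\equiv n$. Then $E'_j=\sum_la_{j+3n-l}v_l$ has period $2n$, and $E'_{n+i}=(Tv)_i$ for $0\le i<n$.
2. Apply the formula to this periodic sequence, with $a=z^{2n}(1-z^{2n})$. The product is $z^{2n}$ times the first period, so exactly $E'_n,\dots,E'_{2n-1}$ survive.

The composite is as required, with $\varepsilon=20^{-18n}/100$.

For admissibility, note that $Ku(0)\le1=\frac98u(0)$, while for $k\ge1$

$$Ku(k)\le u(k)\,9^{-\rho}\sum_jf(j)9^j\le20\cdot9^{-\rho}u(k)\le u(k).$$

Thus $2u-Ku\ge\frac78u$, which dominates $|2s_b|$. The poles of $fu$ are simple, and lie among $9$, $10$ and the roots of $t^{6n}=20^{6n}$. So the coefficients of $2u+2s_b-Ku$ eventually have the form $c9^{-k}+c'10^{-k}+c''(k)20^{-k}$, with rational data and $c''$ periodic. The lower bound $\frac78u$ gives $c>0$. ∎

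**Lemma 5.2.** *For each $m$ there is an $\ell$ with the following property. Given an $m\times m$ matrix $M$ with rational entries in $[-1,1]$, one can compute $\ell$ Toeplitz matrices of size $2m$, also with rational entries in $[-1,1]$, whose product sends $(v,0)$ to $(Mv,0)$ for all $v\in\mathbb R^m$.*

*Proof.* For $i\ne j$, let $X_{ij}(\lambda)$ be the identity matrix with an additional entry $\lambda$ at position $(i,j)$. The matrix $X_{0,2m-1}(\lambda)$ is Toeplitz, and so is every cyclic shift. Conjugating the former by the latter gives each $X_{j+1,j}(\lambda)$. For $i>j+1$, induction on $i-j$ and the identity

$$X_{ij}(\lambda)=X_{i,j+1}(\lambda)\,X_{j+1,j}(1)\,X_{i,j+1}(-\lambda)\,X_{j+1,j}(-1)$$

express $X_{ij}(\lambda)$ as a product of Toeplitz matrices with entries in $\{0,\pm1,\pm\lambda\}$. The number of factors does not depend on $\lambda$.

The product of all $X_{m+i,j}(M_{ij})$ sends $(v,0)$ to $(v,Mv)$. We finish with the Toeplitz matrix $(v,w)\mapsto(w,0)$. ∎

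**Theorem 5.3.** *Fix $m$, and either setting with $n=2m$. There is a rational $\delta>0$ with the following property. Take a finite graph without dead ends, whose edges carry matrices $M_e\in\mathbb Q^{m\times m}$ and vectors $b_e\in\mathbb Q^m$ with entries in $[-\delta,\delta]$. Let $(v_\pi)$ be a bounded family of vectors, indexed by infinite paths, such that*

$$v_{e\pi}=b_e+M_ev_\pi.$$

*Then one can construct a spine automaton, on a subdivision of the graph, with $\mu_\pi=u+s_{v_\pi}$ for all $\pi$.*

*Proof.* Let $\ell'$ be $\ell$ in the bounded setting and $2\ell$ in the unbounded one. Put $\lambda=2^{-\ell'}\varepsilon^\ell$ and $\delta=\min(\eta,\lambda)$. Applying Lemmas 5.2 and 5.1 to $M_e/\lambda$ gives admissible kernels $K_1,\dots,K_{\ell'}$ such that $H_e=2^{-\ell'}K_1\cdots K_{\ell'}$ sends $s_v$ to $s_{M_ev}$.

Replace $e$ by a path whose edges carry these kernels in this order. Give its first edge $g=2u+2s_{b_e}-K_1u$, and its $i$th edge $g=2u-K_iu$ for $i>1$. By (1),

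$$\mu_{e\pi}-u=s_{b_e}+H_e(\mu_\pi-u).$$

The family $(s_{v_\pi})$ satisfies the same equations. Both families are bounded in norm, and $H_e$ contracts norms by a factor of at least two. So they coincide. ∎

### 5.2 Non-Computable Optimal Strategies

We use Theorem 5.3 to penalise every path that is not an infinite computation. The penalty moves some probability from value 0 to value 1.

**Proposition 5.4.** *Take either setting with $n=10$. From a nondeterministic Turing machine $\mathcal T$ one can construct a spine automaton such that*

$$\mu_\pi=u+\zeta(\pi)(t-1)$$

*for all paths $\pi$ from the initial vertex. The function $\zeta$ is continuous and non-negative. Its zeros correspond, computably in both directions, to the infinite computations of $\mathcal T$ on the empty tape.*

*Proof.* Take the control graph of a queue machine for $\mathcal T$, with letters $0,\dots,N-1$, where $N\ge2$, and initial queue $w$. Label each edge $e$ by the pair $(x_e,y_e)$ of the letter removed and the word appended. Add a sink with a loop, reachable in one step from every vertex, and label all these new edges $(0,1)$. Finally, add a new initial vertex with a single edge $e_0$, labelled $(0,0w)$, to the old one.

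Let $x_\pi,y_\pi$ be the infinite words obtained by concatenating labels. For $\pi=e_0e_1e_2\cdots$, we have $x_\pi=y_\pi$ iff $e_1e_2\cdots$ is a computation. Indeed, equality excludes the sink. It then says that $x_{e_k}$ is the $k$th letter of $wy_{e_1}\cdots y_{e_{k-1}}$ for every $k$, and this letter is the head of the queue at step $k$.

For rational $0<\alpha<1/N$, put $\langle a_1a_2\cdots\rangle=\sum_ia_i\alpha^i$. This map is injective on infinite words. With $X=\langle x_\pi\rangle$ and $Y=\langle y_\pi\rangle$, define

$$v_\pi=\big((X-Y)^2,\;X^2,\;Y^2,\;X,\;Y\big).$$

Prefixing $e$ replaces $X$ by $\langle x_e\rangle+\alpha^{|x_e|}X$, and similarly for $Y$. Together with 1, the five coordinates form a basis of the polynomials of degree at most two in $X,Y$. So $v_{e\pi}=b_e+M_ev_\pi$ for rational $M_e,b_e$. Labels are non-empty, so all their entries tend to 0 with $\alpha$. Choose $\alpha$ so that they are at most $\delta$ in absolute value.

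The edge $e_0$ can only occur first, so we may set the last four rows of $M_{e_0}$ and $b_{e_0}$ to zero. Theorem 5.3 with $m=5$ then gives the law $u+(X-Y)^2\beta$ at the initial vertex.

Prefix one more edge, with kernel $K:x\mapsto x\ominus1$ and $g=2u-Ku$. This $g$ is a simple distribution in both settings. Since $K\beta=(t-1)/\tau$, equation (1) gives the claim with $\zeta=(X-Y)^2/(2\tau)$. ∎

**Theorem 5.5.** *Consider safety automata over $\mathbb N^\infty_{59}$, and let $\theta=31/120$.*

1. *Deciding whether $L(0)\ge\theta$ is $\Pi^0_1$-complete.*
2. *For every non-empty $\Pi^0_1$ class $\mathcal C$ there is an automaton with $L(0)=\theta$ such that every optimal strategy for $0$ computes a member of $\mathcal C$, and every member of $\mathcal C$ computes such a strategy.*

*In particular, some automaton has optimal strategies for $0$ but no computable one. The same holds over $\mathbb N^\infty$ with $\theta=8/9$.*

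*Proof.* In both settings $\theta=u(0)$, so following $\pi$ in Proposition 5.4 gives likelihood $\theta-\zeta(\pi)$. By Proposition 3.4(1), $L(0)\ge\theta$ iff $\mathcal T$ has an infinite computation. Together with Proposition 3.4(2), this proves (1).

For (2), let $\mathcal T$ guess bits one at a time, and halt as soon as the guessed string leaves the tree defining $\mathcal C$. ∎

## 6 Approximating Likelihoods

The differences in likelihood obtained so far may be very small. We now work over $\mathbb N^\infty$ and amplify them with infinitely many copies of a spine automaton.

### 6.1 A Gap for Safety Automata

Attach independent variables $\xi_\nu$ to the nodes $\nu$ of the infinite binary tree, and take the least solution of

$$X_\nu=(X_{\nu0}+X_{\nu1}+\xi_\nu)\ominus1.\tag{3}$$

Let $X$ be its value at the root. This is the parking process of [13], where the geometric law $8/(9-t)$ is shown to be critical. We include a direct proof of the form we need. Its first part uses a sign invariant in the manner of [16].

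**Lemma 6.1.** *Let the $\xi_\nu$ have law $A(t)=8/(9-t)+\zeta(t-1)$, where $0\le\zeta\le8/9$.*

1. *If $\zeta=0$, then $\Pr(X>c)\le3^{-c-1}$ for all $c\in\mathbb N$.*
2. *If $\zeta>0$, then $X=\infty$ almost surely.*

*Proof.* If both children in (3) have law $G$ on $\mathbb N$, their parent has the law $H$ given by

$$tH=AG^2+(t-1)c_0,\qquad c_0=A(0)G(0)^2.\tag{4}$$

Put $\Delta G=t(t-1)G'-G$. Differentiating $(tH-AG^2)/(t-1)=c_0$ and rearranging gives

$$t\,\Delta H=2AG\,\Delta G+G^2\Phi,\tag{5}$$

where

$$\Phi=t(t-1)A'-(t-2)A=\frac{16(t-3)^2}{(9-t)^2}+2\zeta(t-1).$$

(1) Let $X^{(n)}$ be the root value when the values at depth $n$ are set to 0. These variables increase to $X$, and their series $G_n$ converge for $|t|<9$. We have $\Delta G_0=-1$ and $\Phi(3)=0$. By (5) and induction,

$$\Delta G_n(3)=\mathbb E\big[(2X^{(n)}-1)\,3^{X^{(n)}}\big]\le0.$$

The function $(2x-1)3^x$ equals $-1$ at 0, and is at least $3^x$ for $x\ge1$. So $3^{c+1}\Pr(X^{(n)}>c)\le1$. Now let $n\to\infty$.

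(2) The probability that $X$ is finite equals its own square. Suppose that it is 1. Let $G$ be the law of $X$, with radius of convergence $R\ge1$. Then (4) and (5) hold with $H=G$.

For $1<t<\min(R,9)$, equation (4) gives $1\le G\le t/A\le t(9-t)/8$. Hence $R\le8$, and $G(R)$ is finite.

We claim that $2A(R)G(R)>R$. This is clear if $R=1$. Otherwise, on the interval $(1,R)$, equation (5) reads

$$(2AG-t)(-\Delta G)=G^2\Phi>0.$$

The first factor is positive at $t=1$ and never vanishes, so both factors are positive. Also $-\Delta G\le G$, as $G'\ge0$. Thus $2AG-t\ge G\Phi\ge\Phi$. Since $\Phi(R)>0$, the claim follows by letting $t\to R$.

So $G(R)$ is a simple root of $Ay^2-ty+(t-1)c_0$ at $t=R$. By the implicit function theorem, $G$ extends analytically to a neighbourhood of $R$. This contradicts Pringsheim's theorem, that a power series with non-negative coefficients is singular at its radius of convergence when this is finite. ∎

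**Theorem 6.2.** *From a nondeterministic Turing machine $\mathcal T$ one can construct a safety automaton over $\mathbb N^\infty$ such that:*

1. *if $\mathcal T$ has an infinite computation on the empty tape, one strategy $\sigma$ has $L^\sigma(c)\ge1-3^{-c-1}$ for all $c$;*
2. *otherwise, $L(c)=0$ for all $c$.*

*Hence, for every $\varepsilon<1/2$, no algorithm approximates $L(c)$ within $\varepsilon$, given such an automaton and $c$.*

*Proof.* Let $q_0$ be the initial state of the spine automaton from Proposition 5.4, in the unbounded setting. Add a new initial state $s$ with offset 1 and the single transition $s\to(s,s,q_0)$.

The nodes labelled $s$ form the infinite binary tree, and the plays leading to them involve no chance. A strategy therefore selects one fixed path $\pi_\nu$ for the copy at each node $\nu$. The values $\xi_\nu$ of the copies are independent, with laws $u+\zeta(\pi_\nu)(t-1)$. The value of the whole run is given by (3).

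In case (1), use the same zero of $\zeta$ in every copy and apply Lemma 6.1(1).

In case (2), $\zeta$ is positive and continuous on the compact space of paths, so it has a minimum $\zeta_0>0$. Under any strategy, each $\xi_\nu$ stochastically dominates the law $u+\zeta_0(t-1)$. The least solution of (3) is monotone in the $\xi_\nu$, so Lemma 6.1(2) makes the value infinite almost surely.

For large enough $c$, an approximation within $\varepsilon$ would distinguish the two cases and so decide halting. ∎

A *finite-memory* strategy is one computed by a finite transducer reading the play. On words, such strategies come arbitrarily close to the optimum [5]. On trees, they can miss it entirely.

**Corollary 6.3.** *There is a safety automaton over $\mathbb N^\infty$ in which some strategy has $L^\sigma(c)\ge1-3^{-c-1}$ for all $c$, while every finite-memory strategy has likelihood $0$ for all $c$. So does every computable strategy that behaves identically in all copies of the spine automaton.*

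*Proof.* Use the machine from Theorem 5.5(2), for a non-empty class with no computable member. A strategy of either kind uses only finitely many different paths $\pi_\nu$, all computable. The numbers $\zeta(\pi_\nu)$ then have a positive minimum, and the preceding proof applies. ∎

### 6.2 Initial Resources

The quantity optimised in [1] is the initial amount of resources. For rational $0<\theta<1$, its analogue here is

$$\mathsf{ext}_\theta(\mathcal A)=\min\{c\in\mathbb N\mid L(c)\ge\theta\},\qquad\min\emptyset=\infty.$$

A second amplification, with the opposite dependence on halting, shows that its finite values admit no computable bound.

**Theorem 6.4.** *From a two-counter machine $\mathcal M$ one can construct a safety automaton over $\mathbb N^\infty$ such that:*

1. *if $\mathcal M$ halts, then $L(0)>0$ and $L(c)\to1$ as $c\to\infty$;*
2. *otherwise, $L(c)=0$ for all $c$.*

*Proof.* Apply Lemma 4.1 with $h=-1/(1-t)^2$. Precede the resulting automaton by a state $q$ with offset 21. If $X$ has law $\mu_\pi$, the value $Y=X\ominus21$ at $q$ has mean

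$$\mathbb E Y=\mathbb EX-21+\sum_{k=0}^{20}(21-k)\mu_\pi(k)=\frac{161}4-21+\frac{231}{84}-\kappa\,\mathrm{pay}(\pi)=22-\kappa\,\mathrm{pay}(\pi).$$

Add an initial state $s$ with offset 22 and the single transition $s\to(s,q)$. A strategy selects one path for each copy of $q$, so the values $Y_1,Y_2,\dots$ of the copies are independent. Unfolding the definition of $\mathsf{val}$, the run has value $\sup_{n\ge0}S_n$, where $S_n=\sum_{k=1}^n(Y_k-22)$.

If $\mathcal M$ halts, use the same path of positive pay in each copy. By the strong law of large numbers, $S_n\to-\infty$ almost surely. So the value is almost surely finite, and $L(c)\to1$. Choose $c$ for which this strategy has positive likelihood. With positive probability, the first $c$ of the $Y_k$ are zero and the remaining run has value at most $c$. Hence $L(0)>0$.

If $\mathcal M$ does not halt, then $\mathbb EY_k\ge22$ under every strategy, by (2). Since $\Pr(Y_k=0)\ge1/336$, the variances are bounded away from zero. The third moments are uniformly bounded, because $Y_k$ is at most a constant times a geometric number of rounds. Lyapunov's central limit theorem gives $\liminf_n\Pr(S_n>c)\ge1/2$ for every $c$. Thus the tail event $\sup_nS_n=\infty$ has probability at least $1/2$. By Kolmogorov's zero-one law, it has probability 1. ∎

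**Corollary 6.5.** *Over $\mathbb N^\infty$:*

1. *the set of safety automata with $L(0)>0$ is neither recursively enumerable nor co-recursively enumerable;*
2. *for each rational $0<\theta<1$, no computable function of a safety automaton $\mathcal A$ bounds $\mathsf{ext}_\theta(\mathcal A)$ whenever this is finite;*
3. *for automata with one non-accepting state, no algorithm separates $L(0)=1$ from $L(0)=0$.*

*Proof.* For (1), combine Theorems 6.2 and 6.4.

For (2), let $c_0$ be such a bound for the automaton of Theorem 6.4. Then $\mathcal M$ halts iff $L(c_0)\ge\theta$. By Proposition 3.4(2), halting would be in $\Pi^0_1$, which is false.

For (3), add to the same automaton a controlled, non-accepting initial state $p$, with offset 1 and transitions $p\to p$ and $p\to s$. Staying in $p$ forever is not accepting, while leaving after $k$ visits supplies $k$ resources. The new $L(0)$ is therefore the supremum of the old $L(k)$. ∎

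## 7 Conclusions and Future Work

For safety automata with chance, the extents of [1] determine exactly when resources suffice with likelihood 1. We have shown that effective synthesis on trees does not extend to general likelihood thresholds. A constant resource bound already permits undecidable thresholds and optimal strategies that are all non-computable. Without a bound, the likelihood cannot be approximated and finite-memory strategies can fail almost surely.

These results depend on the two features stated at the outset: strategies see only their own branch, and resources need not be divided in advance. We have not treated controllers that observe all processes, or that must fix each division when a process is created. Within our setting, two questions remain open. The first is whether likelihoods over $\mathbb N_B^\infty$ can always be approximated. The second is whether, over $\mathbb N^\infty$, some automaton has positive likelihood although every computable strategy has likelihood 0. Corollary 6.3 establishes this only for strategies that treat all copies of a component alike.
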